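\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lf}{\mathsf{l}}
\newcommand{\rt}{\mathsf{r}}

\title{The Price of a Second Penalty\\ in Zeroth-Order Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order stochastic ADMM minimizes an average of $n$ black-box smooth nonconvex losses on $\R^d$ plus several known penalties, such as $\tau\|x\|_1+\|Gx\|_1$. A second penalty only shrinks the sublevel sets, so one expects it to cost arithmetic but no function queries. We show that it can increase the query complexity polynomially, and we determine by how much. For $L$-smooth nonnegative losses, initial value $\Delta$ and accuracy $\epsilon$, let $N=L\Delta/\epsilon^2$ and $s=L\Delta/\tau^2$. When $\epsilon\le\tau$ and $d,s$ exceed a fixed power of $\log N$, the randomized query complexity for the worst $G$ is, up to logarithms,
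\[
\min\big\{d\sqrt n\,N,\ \ dN^{3/2},\ \ \sqrt{nds}\,N^{3/2},\ \ sN^{5/2}\big\}.
\]
The worst case is attained by the single extra term $\tau|\sum_jx_j|$. In contrast, the incidence matrix of a weighted signed graph is never harder than $G=0$, up to logarithms. Thus, for one black box in high dimension, one additional row raises the complexity from $\tilde\Theta(sN)$ to $\tilde\Theta(sN^{5/2})$, that is, from $\epsilon^{-2}$ to $\epsilon^{-5}$.
\end{abstract}

\section{Introduction}
Structured penalties express prior knowledge about a model, and splitting methods make it convenient to use several at once. When the loss can only be evaluated, as in black-box learning and black-box attacks, the main expense is the number of evaluations. Huang, Gao, Chen and Huang \cite{source} introduced ZO-SVRG-ADMM and ZO-SAGA-ADMM for this setting. Their methods accept multiple nonsmooth penalties, and their first application has the form
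\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ F(x)=f(x)+\Psi(x),\qquad f=\frac1n\sum_{i=1}^nf_i,\qquad \Psi(x)=\tau\|x\|_1+\|Gx\|_1 .
\end{equation}
Here the $f_i$ are smooth nonconvex black boxes, and the known matrix $G$ includes the weight of the second penalty.

In \cite{source}, the second penalty is a computational obstacle, since it complicates the proximal operator. A gradient estimate takes $2d$ queries whatever the penalties are. We ask a different question:
\begin{center}
\emph{Can a second, completely known penalty increase the number of function queries that are necessary?}
\end{center}
It can, and we find the worst case up to logarithmic factors. Table~\ref{tab:1} summarizes the results in terms of
\[
N=L\Delta/\epsilon^2,\qquad s=L\Delta/\tau^2 .
\]

\begin{table}[h]
\centering\small
\begin{tabular}{c|c|c|c}
\hline
\textbf{Algorithm} & \textbf{Reference} & \textbf{Matrix $G$} & \textbf{Function Queries}\\ \hline
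ZO-SVRG-ADMM & \cite{source} & any & $nd+d^2n^{2/3}N$\\
ZO-SAGA-ADMM & \cite{source} & any & $nd+d^{4/3}n^{2/3}N$\\
ZO-SPIDER-ADMM, ZOO-ADMM+ & \cite{spideradmm} & any & $nd+d\sqrt nN$,\quad $dN^{3/2}$\\ \hline
Algorithm \ref{alg:1} & Theorem \ref{th:1} & any & $\min\{d\sqrt nN,\ dN^{3/2},\ \sqrt{nds}N^{3/2},\ sN^{5/2}\}$\\
Lower bound & Theorem \ref{th:3}(a) & $\tau\one^T$ & the same\\ \hline
Algorithms \ref{alg:1} and \ref{alg:2} & Theorem \ref{th:2} & signed graph & $\min\{d,s\}\,N\sqrt{\min\{n,N\}}$\\
Lower bound & Theorem \ref{th:3}(b) & $0$ & the same\\ \hline
\end{tabular}
\caption{Query bounds without logarithmic factors. The earlier bounds are those stated for a KKT residual, with their dependence on $G$ suppressed. Remark~\ref{rem:kkt} relates the two criteria.}\label{tab:1}
\end{table}

\subsection{Challenges and Contributions}
The lower bound faces two main \textbf{challenges}:
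\begin{itemize}
\item Function values are exact real numbers, and for $n=1$ there is no sampling noise. Any noise must be built into a fixed smooth function and renewed as the algorithm advances.
\item The usual chain constructions store every discovered direction in the iterate. The $\ell_1$ penalty leaves no room for this, so the hard function must reuse its coordinates without acquiring spurious stationary points.
\end{itemize}
We meet the first by hiding sparse directions under Gaussian linear terms that are small in $\ell_\infty$. We meet the second by arranging the chain as a binary counter. Our \textbf{contributions} are as follows:
\begin{itemize}
\item[1)] We give a method for any known convex penalty, with a query bound governed by the Gaussian width of a sublevel set. As $d$ grows, the bound scales as $d$, then as $\sqrt d$, and then depends on $d$ only through the width.
\item[2)] We prove that all these regimes are optimal for $\tau\|x\|_1+\tau|\one^Tx|$, against arbitrary randomized algorithms.
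\item[3)] We prove that a graph-guided fusion penalty causes no such increase, whatever the graph, signs and weights.
\end{itemize}

\section{Related Works}
Gaussian finite-difference methods were analyzed in \cite{ns,gl}. Recursive variance reduction \cite{sarah,spider} was adapted to function values in \cite{spider,ji} and to multiple penalties in \cite{spideradmm}. Their general bounds are at least linear in $d$. Weaker dependence on $d$ is known for sparse or compressible gradients \cite{wang,bg,zoro}, for convex problems with an $\ell_1$-bounded solution \cite{liuyang}, and for hard thresholding under restricted strong convexity \cite{szoht}. The closest nonconvex result is the $O(\epsilon^{-4}\log d)$ bound of Shao and Albayrak \cite{shao}. It concerns a gradient mapping defined by an entropy-like mirror map. Theorem~\ref{th:3} rules out such a bound for \eqref{eq:problem} under the Euclidean criterion.

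Lower bounds for stationarity usually rest on chains of hidden directions \cite{carmon,arjevani}. For unpenalized problems, Xia and Yuan \cite{xia} prove an $\Omega(d\epsilon^{-2})$ bound for exact values under conditions on dimension and accuracy. Peng, Tang and Jia \cite{peng} obtain the factor $\sqrt n$ for gradient queries to individually smooth sums, by giving each component a weak bias toward a hidden direction. Our treatment of finite sums follows the same principle. Hard functions in low dimension appear in \cite{vavasis,fixeddim}, and convex lower bounds with a known penalty in \cite{dorn}. To our knowledge, the terms $\sqrt{nds}N^{3/2}$ and $sN^{5/2}$, and the increase caused by a second penalty, are new.

We borrow several tools. Gaussian width governs sketch sizes for convex programs \cite{pilanci}. Algorithm~\ref{alg:2} combines median sketches \cite{countsketch} with screening \cite{screening}. Lemma~\ref{lem:graph} collects known properties of fusion penalties \cite{friedman,yu,benilan}. Lemma~\ref{lem:info} adapts the adaptive-sensing argument of Arias-Castro, Cand\`es and Davenport \cite{acd}.

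\subsection{Notations}
The Euclidean norm is $\|\cdot\|$, the all-ones vector is $\one$, and $r_+=\max\{r,0\}$. Logarithms are natural. Constants in $O,\Omega,\Theta$ are absolute, and a tilde hides powers of $\log(dN)$.

\section{Preliminaries}
Let $\eta=1/(2L)$ and $\bar x=\prox_{\eta\Psi}(x-\eta\nabla f(x))$.
\begin{definition}
A point $x$ is $\epsilon$-stationary if $\|x-\bar x\|\le\eta\epsilon$.
\end{definition}
By the optimality condition for $\bar x$, this implies $\dist(0,\partial F(\bar x))\le\frac32\epsilon$. By nonexpansiveness of the proximal map, it follows from $\dist(0,\partial F(x))\le\epsilon$. The tolerance in \cite{source} corresponds to our $\epsilon^2$.

\begin{assumption}\label{as:1}
Every $f_i$ is nonnegative and has an $L$-Lipschitz gradient, and $f(0)\le\Delta$.
\end{assumption}
\begin{assumption}\label{as:2}
The penalty $\Psi:\R^d\to[0,\infty]$ is known, closed and convex, with $\Psi(0)=0$.
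\end{assumption}
Assumption~\ref{as:1} gives $\|\nabla f_i\|^2\le2Lf_i$. No sparsity of gradients or solutions is assumed. We take $N\ge1$, and $s\ge1$ for problem \eqref{eq:problem}.

A query returns one exact value $f_i(x)$ at any chosen $(i,x)$. Let $\mathcal Q(G)$ be the smallest query budget with which a randomized algorithm finds an $\epsilon$-stationary point of \eqref{eq:problem}, with probability at least $2/3$, for all losses satisfying Assumption~\ref{as:1}. Only queries are counted. In particular, convex subproblems involving only $\Psi$ are solved exactly.

\section{Zeroth-Order Methods That Use the Penalty}
Let $\hat\nabla f_i$ be the coordinate central-difference estimator used in \cite{source}, with step $\mu/\sqrt d$. For $u\ne0$ define the \emph{sketch}
\[
D_i(x;u)=\frac{f_i(x+\mu_uu)-f_i(x-\mu_uu)}{2\mu_u}\,u,\qquad \mu_u=\mu/\|u\|^3 .
\]
Smoothness gives
\begin{equation}\label{eq:fd}
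\|\hat\nabla f_i(x)-\nabla f_i(x)\|\le L\mu/2,\qquad \|D_i(x;u)-\ip{\nabla f_i(x)}{u}u\|\le L\mu/2 .
\end{equation}
All samples below are fresh, with $i$ uniform and $u\sim\mathcal N(0,I)$. An epoch has $q$ iterations, and $t_0=q\lfloor t/q\rfloor$.

\begin{algorithm}[h]
\caption{Sketched recursive method}\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T,q,B,b,\mu$. Set $x_0=0$ and $K=\{x:\Psi(x)\le20\Delta\}$.
\FOR{$t=0,\dots,T-1$}
\STATE If $t=t_0$ and $nd\le B$, set $v_t=\frac1n\sum_i\hat\nabla f_i(x_t)$.
\STATE If $t=t_0$ and $nd>B$, let $v_t$ be the mean of $B$ samples $D_i(x_t;u)$.
\STATE If $t>t_0$, let $v_t$ be $v_{t-1}$ plus the mean of $b$ samples $D_i(x_t;u)-D_i(x_{t-1};u)$.
\STATE $x_{t+1}=\arg\min_{x\in K}\{\ip{v_t}{x}+L\|x-x_t\|^2+\Psi(x)\}$.
\ENDFOR
\STATE \textbf{Output:} $x_t$ for a uniform $t\in\{0,\dots,T-1\}$.
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:1}, the Euclidean error of $v_t$ may be very large. The analysis only needs most of that error to have small inner products with $K-K$.

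Call $G$ a \emph{signed graph matrix} if each row is a real multiple of $(e_j-e_{j'})^T$ or $(e_j+e_{j'})^T$, where the $e_j$ are the standard basis vectors. This covers the graph-guided fused lasso \cite{kim}. For such $G$, put $\zeta=\prox_{\eta\|G\cdot\|_1}$. Algorithm~\ref{alg:2} uses a coarse gradient estimate to select the coordinates worth estimating accurately.

\begin{algorithm}[h]
\caption{Screened recursive method}\label{alg:2}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T,q,B,b,\mu,C$. Set $x_0=0$.
\FOR{$t=0,\dots,T-1$}
\STATE Let $\hat g_t$ be the coordinatewise median of $\lceil C\log(2dT)\rceil$ means, each of $\lceil Cs\rceil$ samples $D_i(x_t;u)$.
\STATE $S_t=\{j:|\zeta_j(x_t-\eta\hat g_t)|\ge\frac34\eta\tau\}$.
\STATE If $t=t_0$, define $v_t$ as the mean of $\hat\nabla f_i(x_t)$ over all $i$ when $n\le B$, and over $B$ samples otherwise. If $t>t_0$, define $v_t$ as $v_{t-1}$ plus the mean of $b$ samples $\hat\nabla f_i(x_t)-\hat\nabla f_i(x_{t-1})$.
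\STATE Evaluate only the coordinates of $v_t$ in $S_{t_0}\cup\dots\cup S_t$. For a new coordinate, replay the epoch using the stored iterates and indices.
\STATE $x_{t+1}=\arg\min_{\supp x\subseteq S_t}\{\ip{v_t}{x}+L\|x-x_t\|^2+\Psi(x)\}$.
\ENDFOR
\STATE \textbf{Output:} $x_t$ for a uniform $t\in\{0,\dots,T-1\}$.
\end{algorithmic}
\end{algorithm}

\section{Complexity Analysis}
In this section $T=\lceil99N\rceil$, and $C$ is a sufficiently large absolute constant. The proofs are in the appendix.

\subsection{Complexity for Arbitrary Penalties}
Define
\[
w=\E\sup_{\Psi(x)\le\Delta}\ip ux,\qquad \kappa_w=\min\{d,\,1+L^2w^2/\epsilon^2\},\qquad M_w=\min\{nd,\,\kappa_wN\}.
\]
\begin{theorem}\label{th:1}
Under Assumptions \ref{as:1} and \ref{as:2}, let $q=\lceil\sqrt{M_w/\kappa_w}\rceil$, $B=\lceil C\kappa_wN\rceil$, $b=\lceil C\kappa_wq\rceil$ and $\mu\le\epsilon/(CLq)$. Algorithm~\ref{alg:1} makes $O(N\sqrt{\kappa_wM_w})$ queries. With probability at least $0.85$, its output $x$ is $\epsilon$-stationary and satisfies $F(x)\le20\Delta$.
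\end{theorem}
\begin{remark}
For \eqref{eq:problem} we have $w\le(\Delta/\tau)\sqrt{2\log(2d)}$. Put $\kappa=\min\{d,sN\}$ and $M=\min\{nd,\kappa N\}$. Then $\mathcal Q(G)=O(\mathcal Q^*\log(2d))$ for every $G$, where
\[
\mathcal Q^*=N\sqrt{\kappa M}=\min\{d\sqrt nN,\ dN^{3/2},\ \sqrt{nds}N^{3/2},\ sN^{5/2}\}.
\]
\end{remark}

\subsection{Complexity for Graph-Guided Penalties}
\begin{theorem}\label{th:2}
Let $G$ be a signed graph matrix. Under Assumption~\ref{as:1}, let $q=\lceil\sqrt{\min\{n,N\}}\rceil$, $B=\lceil CN\rceil$, $b=\lceil Cq\rceil$ and $\mu\le\min\{\epsilon/q,\tau\}/(CL)$. With probability at least $0.85$, Algorithm~\ref{alg:2} makes $O(sN(q+\log(2dN)))$ queries and returns an $\epsilon$-stationary $x$ with $F(x)\le20\Delta$. Together with Theorem~\ref{th:1}, this gives
\[
\mathcal Q(G)=\tilde O\big(\min\{d,s\}\,N\sqrt{\min\{n,N\}}\big).
\]
\end{theorem}

\subsection{Matching Lower Bounds}
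\begin{theorem}\label{th:3}
There are absolute constants $c,N_0>0$ with the following property. If $N\ge N_0$, $s\le N$ and $\min\{d,s\}\ge\log^{16}N$, then for every $n\ge1$:
\begin{itemize}
\item[(a)] $\mathcal Q(\tau\one^T)\ge c\,\mathcal Q^*/\log^{13}N$;
\item[(b)] $\mathcal Q(0)\ge c\min\{d,s\}\,N\sqrt{\min\{n,N\}}/\log^{16}N$.
\end{itemize}
\end{theorem}
\begin{remark}
For $n=1$ and $d\ge s$, the complexity with the lasso penalty is $\tilde\Theta(sN)$. After adding $\tau|\one^Tx|$, it is $\tilde\Theta(dN)$ for $d\le sN$, $\tilde\Theta(\sqrt{ds}N^{3/2})$ for $sN\le d\le sN^2$, and $\tilde\Theta(sN^{5/2})$ for $d\ge sN^2$. In the last regime, a single function is as hard as any finite sum.

The cause is cancellation. If one coordinate equals $-R$, then $\|x\|_1+|\one^Tx|$ is constant on the simplex where the other coordinates are nonnegative with sum at most $R$. On that simplex, the thresholding effect of the first penalty disappears.
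\end{remark}
\begin{remark}\label{rem:kkt}
The criterion in \cite{source} includes a multiplier. For the splitting $x-y=0$ with penalty $\Psi(y)$, a KKT residual of at most $\epsilon$ gives $\dist(0,\partial F(y))\le(2+L)\epsilon$, so our lower bounds apply at that accuracy. Conversely, let $x$ be a successful output above. One coordinate estimate $v$, using $O(d\min\{n,N\})$ queries, satisfies $\|v-\nabla f(x)\|\le\epsilon$ with probability $0.9$. Then $x^+=\prox_{\eta\Psi}(x-\eta v)$ and $p=(x-x^+)/\eta-v\in\partial\Psi(x^+)$ satisfy $\|\nabla f(x^+)+p\|\le4\epsilon$.
\end{remark}

\section{Application to Graph-Guided Classification}
The correntropy loss used in \cite{source} satisfies Assumption~\ref{as:1}. Our results show that the encoding of the feature graph matters. For an incidence matrix, Theorem~\ref{th:2} applies. For an adjacency pattern it can fail over the class of black-box losses: the complete graph with loops, weighted as $G=(\tau/d)\one\one^T$, gives exactly the penalty of Theorem~\ref{th:3}(a). These are worst-case statements, and we report no experiments. The distinction arises only when $d>s$, so it does not affect the small, weakly penalized classification experiments of \cite{source}.

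\section{Conclusions}
A known second penalty can make black-box optimization polynomially harder. For the generalized lasso, we determined the worst-case query complexity up to logarithms, showed that one row attains it, and showed that signed graph penalties avoid the increase. We have not optimized the logarithmic factors. The case of two nonzero entries of unequal magnitude in each row remains open.

\appendix
\section{Supplementary Materials}
Rescaling $x$ and $F$ lets us give $L$ and $\epsilon$ any positive values while preserving $N$, $s$ and $Lw/\epsilon$. In the first two subsections we take $L=\epsilon=1$, so that $\Delta=N$, $\eta=1/2$ and $\tau^2=N/s$.

\subsection{Theoretical Analysis of Algorithm \ref{alg:1}}
Let $K$ be either $\R^d$ or $\{\Psi\le20N\}$. For a random sequence $x_0=0,x_1,\dots,x_T$ in $K$, define
\begin{gather*}
\Phi_t(x)=f(x_t)+\ip{\nabla f(x_t)}{x-x_t}+\|x-x_t\|^2+\Psi(x),\\
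\tilde x_t=\arg\min_K\Phi_t,\qquad \delta_t=\Phi_t(x_{t+1})-\Phi_t(\tilde x_t)\ge0 .
\end{gather*}

\begin{lemma}\label{lem:descent}
Let $\gamma=1/500$, and suppose that for all $t<T$
\begin{equation}\label{eq:inexact}
\E\delta_t\le\gamma\Big(1+\frac{\E F(x_{t_0})}N+\frac1q\sum_{t_0\le l<t}\E\|x_{l+1}-x_l\|^2\Big).
\end{equation}
Then, with probability at least $0.86$, the output is $1$-stationary, $\max_tF(x_t)\le20N$, and $\sum_t\|x_{t+1}-x_t\|^2\le40N$.
\end{lemma}
\begin{proof}
Smoothness gives $F(x)\le\Phi_t(x)-\frac12\|x-x_t\|^2$. Strong convexity gives $\Phi_t(\tilde x_t)\le F(x_t)-\|x_t-\tilde x_t\|^2$. Summing over iterations, for $r\le T$,
\begin{equation}\label{eq:tel}
F(x_r)+\sum_{t<r}\Big(\|x_t-\tilde x_t\|^2+\tfrac12\|x_{t+1}-x_t\|^2\Big)\le N+\sum_{t<r}\delta_t .
\end{equation}
Let $\Sigma=\sum_{t<T}\E\delta_t$, which is finite by induction using \eqref{eq:inexact} and \eqref{eq:tel}. Since $T\le100N$, these two inequalities give $\Sigma\le202\gamma(N+\Sigma)$. Hence $\Sigma\le N$.

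By Markov's inequality, $\sum_t\delta_t>19N$ has probability at most $1/19$, and $\|x_t-\tilde x_t\|>1/2$ at the output index has probability at most $8/99$. Outside these events, \eqref{eq:tel} gives the two stated bounds. Moreover $\Psi(\bar x_t)\le F(\bar x_t)\le F(x_t)\le20N$, so $\tilde x_t=\bar x_t$.
\end{proof}

For $K=\{\Psi\le20N\}$, put $|z|_K=\sup_{x,x'\in K}\ip z{x-x'}$. Convexity gives $K\subseteq20\{\Psi\le N\}$, so $\E|u|_K\le40w$.

\begin{lemma}\label{lem:sketch}
On a suitable probability space, the error in Algorithm~\ref{alg:1} decomposes as $v_t-\nabla f(x_t)=Z_t+Y_t+\beta_t$, where
\[
\|\beta_t\|\le q\mu,\qquad \E\|Y_t\|^2\le4V_t,\qquad \E\|Z_t\|^2=dV_t,
\]
and, if $w<\infty$, $\E|Z_t|_K\le160w\sqrt{V_t}$. The number $V_t$ satisfies
\begin{equation}\label{eq:V}
V_t\le\frac{2\,\E F(x_{t_0})}B+\frac1b\sum_{t_0\le l<t}\E\|x_{l+1}-x_l\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
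Let $\beta_t$ collect the errors \eqref{eq:fd}. Enumerate by $r$ the samples of the current epoch up to time $t$. Let $b_r$ be the size of the batch containing sample $r$, and let $g_r$ be the component gradient, or gradient difference, that it sketches. Write $g_r=\|g_r\|\hat g_r$ with $\|\hat g_r\|=1$. We may generate the Gaussian direction as
\[
u_r=\tilde u_r+(\alpha_r-\ip{\tilde u_r}{\hat g_r})\hat g_r,
\]
with fresh independent $\alpha_r\sim\mathcal N(0,1)$ and $\tilde u_r\sim\mathcal N(0,I)$. Then
\[
\ip{g_r}{u_r}u_r=\alpha_r\|g_r\|\tilde u_r+\alpha_r(\alpha_r-\ip{\tilde u_r}{\hat g_r})g_r .
\]
Given the past and the sampled index, the last term has mean $g_r$ and second moment $4\|g_r\|^2$. Put $c_r=\alpha_r\|g_r\|/b_r$, $Z_t=\sum_rc_r\tilde u_r$ and $V_t=\E\sum_rc_r^2$. Both $Z_t$ and the remainder $Y_t$ are sums of martingale differences, which proves the second-moment claims. Assumption~\ref{as:1} gives \eqref{eq:V}.

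For the bound on $|Z_t|_K$, assume $V=V_t>0$. Take a Brownian motion $W$ in $\R^d$, and place all other randomness in the initial $\sigma$-field. Since $c_r$ is determined before $\tilde u_r$, the strong Markov property lets us generate $c_r\tilde u_r$ as the increment of $W$ over the next $c_r^2$ units of time. (If $c_r=0$, draw $\tilde u_r$ separately.) Thus $Z_t=W_\theta$ for a stopping time with $\E\theta=V$, and
\[
|W_\theta|_K\le\sum_{j\ge0}1_{\{\theta>jV\}}\sup_{0\le h\le V}|W_{jV+h}-W_{jV}|_K .
\]
Each supremum is independent of its indicator. By L\'evy's maximal inequality, its mean is at most $2\sqrt V\,\E|u|_K$. Finally, $\sum_{j\ge0}\Pr(\theta>jV)\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
The point $x_{t+1}$ minimizes $\Phi_t+\ip{v_t-\nabla f(x_t)}\cdot$ over $K$. With $h=\tilde x_t-x_{t+1}$, strong convexity gives
\begin{equation}\label{eq:delta}
\delta_t\le\ip{v_t-\nabla f(x_t)}h-\|h\|^2\le\tfrac14\|v_t-\nabla f(x_t)\|^2 .
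\end{equation}
Use this bound if $\kappa_w=d$. Otherwise, bound the middle expression by $|Z_t|_K+\frac14\|Y_t+\beta_t\|^2$, and use $160w\sqrt{V_t}\le\gamma/2+O(w^2V_t)$. In both cases
\[
\E\delta_t\le\gamma/2+O(\kappa_wV_t+q^2\mu^2).
\]
For large $C$, \eqref{eq:V} now implies \eqref{eq:inexact}, and Lemma~\ref{lem:descent} applies. Since $\kappa_w\le M_w\le\kappa_wN$, the number of queries is at most $2\lceil T/q\rceil\min\{nd,B\}+4Tb=O(N\sqrt{\kappa_wM_w})$.
\end{proof}

\subsection{Theoretical Analysis of Algorithm \ref{alg:2}}
\begin{lemma}\label{lem:graph}
For a signed graph matrix, $\zeta(0)=0$ and $\zeta$ is nonexpansive in every $\ell_p$, $1\le p\le\infty$. Moreover $\prox_{\eta\Psi}=\mathcal S\circ\zeta$, where $\mathcal S$ is soft thresholding at level $\eta\tau$.
\end{lemma}
\begin{proof}
If an odd nondecreasing function $J$ is applied coordinatewise, each entry of $GJ(u)$ is zero or has the same sign as that entry of $Gu$. Let $u=\zeta(v)$, so that $v-u=\eta G^T\theta$ with $\theta\in\partial\|\cdot\|_1(Gu)$. Taking $J=\mathcal S$ shows that $\theta\in\partial\|\cdot\|_1(G\mathcal S(u))$. Since $u-\mathcal S(u)\in\eta\tau\,\partial\|\cdot\|_1(\mathcal S(u))$, the composition formula follows.

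For a second triple $(v',u',\theta')$, the entries of $\theta-\theta'$ and $G(u-u')$ have nonnegative products. Therefore $\ip{v-v'-(u-u')}{J(u-u')}\ge0$. With $J(r)=|r|^{p-1}\operatorname{sign}r$, H\"older's inequality gives $\|u-u'\|_p\le\|v-v'\|_p$ for $1<p<\infty$. The endpoints follow by taking limits.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
Consider a modified run that replaces $\hat g_t$ by $\nabla f(x_t)$ whenever $\|\hat g_t-\nabla f(x_t)\|_\infty>\tau/4$. With $p_t=x_t-\frac12\nabla f(x_t)$, Lemma~\ref{lem:graph} gives
\begin{equation}\label{eq:screen}
\supp\bar x_t\subseteq S_t\subseteq\{j:|\zeta_j(p_t)|\ge\tau/4\}.
\end{equation}
By the first inclusion, \eqref{eq:delta} holds with $K=\R^d$. Martingale orthogonality bounds $\E\|v_t-\nabla f(x_t)\|^2$ by $2q^2\mu^2$ plus twice the right side of \eqref{eq:V}. Hence Lemma~\ref{lem:descent} applies to the modified run.

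When $F(x_t)\le20N$, each coordinate of $\ip{\nabla f_i(x_t)}uu$ has second moment at most $120N=120s\tau^2$. Chebyshev's inequality for the means, Hoeffding's inequality for the medians, and \eqref{eq:fd} show that a replacement then has probability at most $0.01/T$. So, with probability at least $0.85$, the conclusions of Lemma~\ref{lem:descent} hold and the two runs coincide.

It remains to count queries on this event. Let $U$ be the union of the sets $S_t$ over one epoch. Each coordinate in $U$ costs at most $2\min\{n,B\}+4bq=O(q^2)$ queries in that epoch. Entrywise, $|\zeta(p_t)|\le|\zeta(x_{t_0})|+r$, where
\[
r=|\zeta(p_{t_0})-\zeta(x_{t_0})|+\sum_l|\zeta(p_{l+1})-\zeta(p_l)|
\]
and $l$ ranges over the epoch. Lemma~\ref{lem:graph} gives
\[
\|\zeta(x_{t_0})\|_1\le F(x_{t_0})/\tau,\qquad \|r\|\le\tfrac12\|\nabla f(x_{t_0})\|+\tfrac32\sum_l\|x_{l+1}-x_l\|.
\]
By \eqref{eq:screen},
\[
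|U|\le\frac{8\|\zeta(x_{t_0})\|_1}\tau+\frac{64\|r\|^2}{\tau^2}=O\Big(\frac{N+q\sum_l\|x_{l+1}-x_l\|^2}{\tau^2}\Big).
\]
The sum over epochs is $O(s(N/q+q))=O(sN/q)$, so these coordinates cost $O(sNq)$ queries. Screening costs $O(sN\log(2dN))$. To obtain a fixed budget, stop the algorithm if it exceeds this total. When $d\le s$, Theorem~\ref{th:1} gives the stated bound on $\mathcal Q(G)$.
\end{proof}

\subsection{Theoretical Analysis of the Lower Bounds}
Write $\ell=\log N$, and take $N$ sufficiently large. We first prove part (a), for which we only use $d\ge\ell^{12}$ and $\ell^{16}\le s\le N$.

\paragraph{Fixed functions.}
Fix nonincreasing $C^2$ functions $\chi,\omega,\varphi$ on $[0,\infty)$, each constant near zero, such that:
\begin{itemize}
\item $\chi=1$ on $[0,\frac1{16}]$ and $\chi=0$ on $[\frac18,\infty)$;
\item $0\le\omega\le1$, $\omega'\le-1$ on $[\frac1{16},\frac18]$, and $\omega=0$ on $[\frac14,\infty)$;
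\item $0\le\varphi\le5$, $\varphi'\le-1$ on $[\frac1{16},4]$, and $\varphi=0$ on $[5,\infty)$.
\end{itemize}
Fix also a bounded $C^2$ function $\operatorname{sat}$ on $\R$ that is the identity on $[-3,3]$, with $|\operatorname{sat}'|\le1$ and bounded second derivative. Put
\[
C_1=20\max|\chi'|,\qquad C_2=C_1+1,\qquad c_0=1/4000,\qquad c_1=\big(c_0/(9C_2)\big)^2 .
\]

\paragraph{Parameters.}
Normalize $\epsilon=1/48$ and $L=C_3\ell^2$, where the absolute constant $C_3$ is fixed in Lemma~\ref{lem:smooth}. Then $\Delta=\Theta(N/\ell^2)$ and $\tau=\epsilon\sqrt{N/s}\ge1/48$. Set
\begin{gather*}
R=\frac\Delta{8\tau}=\Theta\Big(\frac{\sqrt{sN}}{\ell^2}\Big),\qquad M'=\lfloor M/\ell^7\rfloor,\qquad d'=\min\{\lfloor d/2\rfloor,M'\},\qquad n'=\lfloor M'/d'\rfloor,\\
k=c_1\min\{R^2,d'\},\qquad \beta=\frac{c_0}{\min\{R,\sqrt{d'}\}},\qquad \sigma^2=\frac{n'\beta^2}{20\ell},\qquad m=2\lceil80\ell\rceil .
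\end{gather*}
We have $\kappa\le M\le\kappa N\le N^3$, $R^2=\Omega(\kappa/\ell^4)$ and $n'\le\max\{1,3M'/d\}$. It follows that
\begin{equation}\label{eq:par}
1\le n'\le n,\quad n'd'=\Theta(M/\ell^7),\quad k=\Omega(\kappa/\ell^7),\quad n'd'/k=O(N/\ell^3),\quad k\sigma^2=\Theta(n'/\ell).
\end{equation}
In particular $k=\Omega(\ell^5)$, so $k\ge m$. Let $\Gamma=2^{h_0}$ be the least power of two that is at least $4\sqrt{n'd'/k}$. Let $J=2^H$ be the largest power of two with $4C_3J\Gamma\le\Delta$. Since $\Gamma^2=o(\Delta)$, we have $J\ge\Gamma\ge4$. Define
\[
\rho_h=\max\{\Gamma,\sqrt{2^h\Gamma}\},\qquad D_0=12\Gamma,\qquad D_h=2D_{h-1}+7\rho_h .
\]
As $\rho_h\le2^{h/2}\Gamma$, we get $D_h\le30\cdot2^h\Gamma\le30\rho_h^2$. Also $\rho_H^2=J\Gamma\le N$.

\paragraph{Registers.}
Divide the coordinates into the following blocks:
\begin{itemize}
\item one coordinate $x_\star$;
\item for $1\le j<h_0$, one register in $\R^m$ of scale $2^j$;
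\item for each height $0\le h\le H$, a left and a right register in $\R^m$, both of scale $\rho_h$;
\item a register $y$ of scale $1$, containing all remaining coordinates.
\end{itemize}
The registers other than $y$ are \emph{ordinary}. They use $O(\ell^2)$ coordinates in total, so $y$ has at least $d'$ coordinates. We identify $\R^{d'}$ with the first $d'$ of these. Write $\rho_z$ for the scale of a register $z$. Since $s\ge\ell^{16}$,
\begin{equation}\label{eq:room}
4\tau+2\sqrt m\sum_{z\ \mathrm{ordinary}}\rho_z=O(\ell^{3/2}\sqrt N)\le R/2 .
\end{equation}

\paragraph{Keys and masks.}
A \emph{masked key} is $a=X/\sqrt k\in\R^{d'}$, where $X$ has independent Bernoulli$(k/d')$ entries. It comes with independent masks $\xi_1,\dots,\xi_{n'}\sim\mathcal N(0,\sigma^2I_{d'})$. An \emph{ordinary key} is defined in the same way with $(m,m/2)$ in place of $(d',k)$, and has no masks. All keys and masks are independent.

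For a key $a$ assigned to a register $z$, put $t_a=\|z/\rho_z-a\|$. A point \emph{touches} $a$ if $t_a\le1/4$. For any fixed point,
\begin{equation}\label{eq:guess}
\Pr(t_a\le1/4)\le e^{-k/8}\ \text{(masked)},\qquad \Pr(t_a\le1/4)\le e^{-m/16}\ \text{(ordinary)}.
\end{equation}
Indeed, $(\sqrt ky_j-X_j)^2\ge1/4$ with probability at least $k/d'$, independently over $j\le d'$. Thus $\E e^{-kt_a^2}\le e^{-k/5}$, and Markov's inequality applies. The ordinary case is identical. Both bounds are at most $N^{-10}$.

Split the $n$ components into $n'$ groups of nearly equal size, and let $g(i)$ be the group of $i$. The entries of $\bar\xi=\frac1n\sum_i\xi_{g(i)}$ have variance at most $2\sigma^2/n'=\beta^2/(10\ell)$. We will use $J\le N$ masked keys and at most $N^2$ keys in all. Chernoff and Gaussian tail bounds show that, with probability at least $0.95$, all of them satisfy
\begin{equation}\label{eq:typical}
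\|a\|\le\tfrac32,\qquad \|a\|_1\le\tfrac94\sqrt k,\qquad \|\bar\xi\|_\infty\le\beta,\qquad \|a+\xi_g\|\le\tfrac32+2\sigma\sqrt{d'}\le\Gamma,
\end{equation}
where the last two conditions concern masked keys.

\paragraph{The hard function.}
We define \emph{puzzles} recursively. A puzzle consists of an ordered list of keys and, for each component $i$, a function $P$. We usually suppress the index $i$.

A puzzle of height $0$, or \emph{leaf}, has a masked key $a_0$ in $y$, followed by ordinary keys $a_1,\dots,a_{h_0}$. For $1\le j<h_0$, the key $a_j$ uses the register of scale $2^j$. The last key uses a register of height $0$. The function is
\begin{equation}\label{eq:leaf}
P=-\Gamma^2\operatorname{sat}\Big(\frac{\ip{a_0+\xi_{g(i)}}y}{\Gamma^2}\Big)-4-\sum_{j=1}^{h_0}2^j\chi(t_{a_{j-1}})\varphi(t_{a_j}).
\end{equation}

A puzzle of height $h\ge1$ has two independent children $P_\lf,P_\rt$ of height $h-1$. Their last keys $\lf,\rt$ use the left and right registers of height $h-1$, respectively. The children share all lower registers. The list of keys is that of $P_\lf$, then that of $P_\rt$, then one new ordinary key $a$ in a register of height $h$. Writing $\chi_\lf=\chi(t_\lf)$ and so on, the function is
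\begin{equation}\label{eq:node}
\begin{split}
P={}&(1-\chi_\lf)P_\lf+\chi_\lf(1-\chi_\rt)(P_\rt-D_{h-1})\\
&-\chi_\lf\chi_\rt\big(2D_{h-1}+\rho_h\varphi(t_a)\big)-\rho_{h-1}(\omega_\lf+\chi_\lf\omega_\rt).
\end{split}
\end{equation}
Reaching the last key of a child switches that child off, which frees the lower registers for reuse.

Take a puzzle of height $H$, with functions $P_i$. Its last key is the \emph{root key}, and uses the left register of height $H$. Let $\vartheta(-R)=0$, and let $\vartheta'(r)$ be $r+R$ clipped to $[-4\tau,4\tau]$. Define
\begin{equation}\label{eq:hard}
f_i(x)=P_i+\frac\Delta4+\frac12\|y\|^2+\sum_{z\ \mathrm{ordinary}}\Big(\|z\|-\frac32\rho_z\Big)_+^2+\vartheta(x_\star).
\end{equation}

\begin{lemma}\label{lem:smooth}
For a suitable absolute constant $C_3$, the functions \eqref{eq:hard} satisfy Assumption~\ref{as:1} whenever \eqref{eq:typical} holds.
\end{lemma}
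\begin{proof}
Let $A_h,B_h,\Lambda_h$ be the suprema of $|P|$, $\|\nabla P\|$, $\|\nabla^2P\|$ over all points, components and puzzles of height $h$. The first term of \eqref{eq:leaf} has size $O(\Gamma^2)$, gradient at most $\Gamma$, and Hessian $O(1)$. The $j$th summand has size $O(2^j)$, gradient $O(1)$, and Hessian $O(2^{-j})$. Thus $A_0=O(\Gamma^2)$, $B_0=O(\Gamma)$ and $\Lambda_0=O(1)$.

In \eqref{eq:node}, the coefficients of $P_\lf$ and $P_\rt$ are nonnegative with sum at most one. Hence $A_h\le A_{h-1}+D_h$, and so $A_h\le A_0+2D_h=O(\rho_h^2)$. The factors $\chi,\omega,\varphi$ in \eqref{eq:node} have gradients $O(1/\rho_h)$ and Hessians $O(1/\rho_h^2)$. The product rule gives
\[
B_h\le B_{h-1}+O(\rho_h),\qquad \Lambda_h\le\Lambda_{h-1}+O(1+B_{h-1}/\rho_h).
\]
Therefore $B_h=O((h+1)\rho_h)$ and $\Lambda_H=O(\ell^2)$. These constants depend only on the fixed functions. For large $C_3$, each $f_i$ is thus $L$-smooth and $|P_i|\le C_3J\Gamma\le\Delta/4$. It follows that $f_i\ge0$ and $f_i(0)\le\Delta/2+4\tau R=\Delta$.
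\end{proof}

\begin{lemma}\label{lem:stat}
Assume \eqref{eq:typical}, and let $\Psi(x)=\tau\|x\|_1+\tau|\one^Tx|$. If $\dist(0,\partial F(x))\le1/32$, then $t_a\le1/16$ for the root key $a$.
\end{lemma}
\begin{proof}
Write $e=\nabla f(x)+p$ with $\|e\|\le1/32$ and $p=\tau(\varsigma+\theta\one)$, where $\varsigma\in\partial\|x\|_1$ and $\theta\in\partial|\cdot|(\one^Tx)$. With $\lambda=\tau(1+\theta)\ge0$,
\begin{equation}\label{eq:p}
p_jx_j\ge0\quad\text{and}\quad p_j\le\lambda\qquad\text{for all }j .
\end{equation}
Let $\bar P$ be the average over $i$ of the functions of a puzzle. These averages also obey \eqref{eq:node}.

\emph{Step 1: the ordinary registers are bounded.} Suppose $\|z\|>2\rho_z$. For every key in $z$, the functions $\chi$ and $\omega$ vanish near $x$. So $\bar P$ depends on $z$ only through nonnegative multiples of $-\varphi(t_a)$, each of which is nondecreasing in the radial direction. By \eqref{eq:hard} and \eqref{eq:p}, $\ip{e_z}z/\|z\|\ge2\|z\|-3\rho_z>1$, a contradiction. Thus $\|z\|\le2\rho_z$.

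Next, $|\vartheta'(x_\star)|\le2\tau+1/32<4\tau$, so $|x_\star+R|\le4\tau$. By \eqref{eq:room}, $\one^Tx=\one^Ty-R'$ with $R/2\le R'\le3R/2$. Consequently
\[
\ip{p_y}y=\tau\big(\|y\|_1+|\one^Tx|+\theta R'\big).
\]
If $\lambda>0$, then $\one^Tx\ge0$, and so $\|y\|_1\ge R'$. Together with \eqref{eq:p}, this proves
\begin{equation}\label{eq:py}
\ip{p_y}y\ge\max\{\tau(\|y\|_1-R'),\ \lambda R'\}.
\end{equation}

\emph{Step 2: the masks and $\lambda$ have little effect.} By \eqref{eq:node}, $\nabla_yP_i$ is a combination of the $y$-gradients of the leaves. The weights are nonnegative, independent of $i$, and have sum at most one. In a leaf, the gradient of the first term has norm at most $\Gamma$. The only other contribution is $-2\varphi(t_{a_1})\nabla_y\chi(t_{a_0})$. It vanishes if $\|y\|>2$, and otherwise its inner product with $y$ is at most $C_1$ in absolute value.

Considering $\ip{e_y}y$, we first obtain $\|y\|\le2\Gamma$. Every argument of $\operatorname{sat}$ therefore lies in $[-2,2]$, where $\operatorname{sat}$ is the identity. Let $\Xi$ be the maximum of $|\ip{\bar\xi}y|$ over the leaves. The same inner product now gives
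\begin{equation}\label{eq:radial}
\ip{p_y}y+\|y\|^2-\tfrac85\|y\|\le\Xi+C_11_{\{\|y\|\le2\}} .
\end{equation}
In particular $\ip{p_y}y\le\Xi+C_2$. Since $\Xi\le\beta\|y\|_1\le\frac\tau2\|y\|_1$, \eqref{eq:py} gives $\|y\|_1\le3R+2C_2/\tau\le4R$. Thus
\[
\Xi\le\beta\min\{4R,\sqrt{d'}\|y\|\}\le c_0\max\{4,\|y\|\}.
\]
With this bound, \eqref{eq:radial} excludes $\|y\|>2$. Using \eqref{eq:py} once more, we get $\lambda\le4C_2/R$. By \eqref{eq:typical} and the choice of $c_1$,
\begin{equation}\label{eq:small}
\|y\|\le2,\qquad \Xi\le4c_0,\qquad \lambda\|a\|_1\le c_0,\qquad \beta\|a\|_1\le c_0\quad\text{for every key }a .
\end{equation}
At the point $x$, \eqref{eq:leaf}, \eqref{eq:node} and induction now give $-D_h\le\bar P\le0$ for every puzzle of height $h$. Also $t_a<4$ for every key.

\emph{Step 3: an unfinished puzzle has a descent direction.} For a key $a$ in register $z$, let $\partial_a$ denote the derivative at $x$ along $\rho_za-z$, with the other registers fixed. Thus $\partial_at_a=-t_a$. We claim that if the last key of a puzzle has $t>1/16$, then the puzzle has a key $a$ with $t_a>1/16$ and
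\begin{equation}\label{eq:dir}
\partial_a\bar P\le-\rho_zt_a\quad\text{($a$ ordinary)},\qquad \partial_a\bar P\le-\ip{a+\bar\xi}{a-y}\quad\text{($a$ masked)}.
\end{equation}
For a leaf, take the first $a_j$ with $t_{a_j}>1/16$. If $j=0$, the first term of \eqref{eq:leaf} supplies \eqref{eq:dir}. If $j\ge1$, the $j$th summand does, because $\chi(t_{a_{j-1}})=1$. The next summand, if present, contributes a nonpositive derivative.

For \eqref{eq:node}, the bounds from Step 2 show that $\bar P$ is nonincreasing in each of $\chi_\lf$ and $\chi_\rt$. Moreover $\bar P_\lf$ depends on the register of $\lf$ only through a nonnegative multiple of $-\varphi(t_\lf)$, and $\bar P_\rt$ does not depend on that register. The same holds with $\lf$ and $\rt$ exchanged. There are four cases.
\begin{itemize}
\item If $t_\lf\ge1/8$, then $\bar P_\lf$ has coefficient one and $\bar P_\rt$ has coefficient zero. Take the key that induction gives for $P_\lf$. If it is $\lf$, the remaining contributions to the derivative are nonpositive. Otherwise they vanish.
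\item If $1/16<t_\lf<1/8$, take $\lf$. The term $-\rho_{h-1}\omega_\lf$ supplies \eqref{eq:dir}, and all other contributions are nonpositive.
\item If $t_\lf\le1/16<t_\rt$, then $\chi_\lf=1$, and the two preceding arguments apply to the right child.
\item If $t_\lf,t_\rt\le1/16$, take the new key $a$. The term $-\rho_h\varphi(t_a)$ supplies \eqref{eq:dir}.
\end{itemize}

\emph{Step 4: conclusion.} Suppose the root key has $t>1/16$, and take $a$ from Step 3. By \eqref{eq:p}, \eqref{eq:small} and $a\ge0$, we have $\ip{p_z}{\rho_za-z}\le c_0\rho_z$.

If $a$ is ordinary, the convex term $(\|z\|-\frac32\rho_z)_+^2$ is minimized at $\rho_za$, so its derivative $\partial_a$ is nonpositive. Hence $\ip{e_z}{\rho_za-z}\le-\rho_z(t_a-c_0)$, which forces $\|e\|\ge1/2$. If $a$ is masked, then including the derivative of $\frac12\|y\|^2$ gives
\[
\ip{e_y}{a-y}\le-t_a^2+6c_0\le-t_a^2/2 ,
\]
which forces $\|e\|\ge t_a/2>1/32$. Both conclusions contradict $\|e\|\le1/32$.
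\end{proof}

\begin{lemma}\label{lem:info}
Let $a$ be a masked key and $Q_0=\lfloor n'd'/\ell^4\rfloor$. Suppose a procedure adaptively chooses $Q_0$ pairs $(g,y)$ and observes $\ip{a+\xi_g}y$ for each. The probability that some chosen $y$ touches $a$ is at most $1/20$.
\end{lemma}
\begin{proof}
Fix the internal randomness of the procedure. Project each direction onto $\R^{d'}$ and orthonormalize it against the earlier directions used with the same $g$. Call the results $u_1,\dots,u_{Q_0}$. For a redundant direction, take $u_r=0$ and supply independent noise. The new answers determine the old ones. By rotational invariance, given $a$ and the past, answer $r$ has law $\mathcal N(\ip a{u_r},\sigma^2)$. Let $\mathcal T$ be the transcript.

Given all bits $X_{-j}$ other than $X_j$, let $\nu_0,\nu_1$ be the laws of $\mathcal T$ when $X_j=0,1$. Let $\mathrm{TV}_j$ be their total variation distance. The chain rule gives
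\[
\mathrm{KL}(\nu_0\|\nu_1)=\frac1{2k\sigma^2}\,\E_{\nu_0}\sum_ru_{r,j}^2 .
\]
Apply Pinsker's inequality, average over $X_{-j}$, and use $\Pr(X_j=0)\ge1/2$. Summing over $j$ yields $\sum_j\E\,\mathrm{TV}_j^2\le Q_0/(2k\sigma^2)$.

The laws $\nu_0$ and $\nu_1$ share a mixture component of weight $1-\mathrm{TV}_j$, which carries no information about $X_j$. Hence $I(X_j;\mathcal T\mid X_{-j})\le\mathsf h(k/d')\,\E\,\mathrm{TV}_j$, where $I$ is mutual information and $\mathsf h$ is binary entropy. By independence of the bits, the Cauchy--Schwarz inequality and \eqref{eq:par},
\[
I(X;\mathcal T)\le\sum_jI(X_j;\mathcal T\mid X_{-j})\le k\log\frac{ed'}k\,\sqrt{\frac{Q_0}{2k\sigma^2d'}}=O(k/\sqrt\ell).
\]
If $X$ and $\mathcal T$ were independent, \eqref{eq:guess} would bound the probability of touching by $Q_0e^{-k/8}\le e^{-k/16}$. Data processing for the indicator of touching bounds its actual probability by
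\[
\frac{I(X;\mathcal T)+\log2}{k/16}\le\frac1{20}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:3}]
\emph{Part (a).} A key enters \eqref{eq:leaf} and \eqref{eq:node} in two ways. Its \emph{gates} $\chi(t_a)$ and $\omega(t_a)$ vanish unless it is touched. Its \emph{hint} is $\varphi(t_a)$ if it is ordinary, and the $\operatorname{sat}$ term if it is masked. Except for the first key, every hint is multiplied by the gate $\chi$ of the preceding key.

Consider an algorithm with budget $Q\le JQ_0/2$, and regard its output as one extra query. We simulate it in $J$ phases. At the start of phase $j$, reveal all keys and masks that precede the $j$th masked key. During the phase, answer queries by \eqref{eq:hard}, but set the gates of all keys after the $j$th masked key to zero. The phase ends with the first query that touches the $j$th masked key. The simulation stops after phase $J$.

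A query made in phase $j$ is independent of all keys after the $j$th masked key. Let $\mathcal B$ be the event that some query touches such a later key. By \eqref{eq:guess},
\[
\Pr(\mathcal B)\le(Q+1)N^2N^{-10}\le1/20 .
\]
Outside $\mathcal B$, the simulated answers equal the true ones. The root key comes after every masked key. So, outside $\mathcal B$, the true output can touch the root key only if all $J$ phases end within $Q$ queries.

Until phase $j$ ends, each answer is determined by the revealed data and one measurement $\ip{a+\xi_{g(i)}}y$ of its masked key. That key and its masks are independent of the earlier history. By Lemma~\ref{lem:info}, the phase ends within $Q_0$ queries with conditional probability at most $1/20$. The expected number of such short phases is thus at most $J/20$. Finishing within $Q$ queries requires at least $J/2$ of them, which has probability at most $1/10$. Altogether, the output touches the root key with probability at most $0.15$.

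On the other hand, assume \eqref{eq:typical}. The instance is admissible by Lemma~\ref{lem:smooth}. If $x$ is $\epsilon$-stationary, then Lemma~\ref{lem:stat} applies to $\bar x$, and $\|x-\bar x\|\le1/16$. Hence $x$ touches the root key. A correct algorithm would therefore touch it with probability at least $\frac23\cdot0.95$, a contradiction. By \eqref{eq:par},
\[
\mathcal Q(\tau\one^T)>\frac{JQ_0}2=\Omega\Big(\frac\Delta\Gamma\cdot\frac{n'd'}{\ell^4}\Big)=\Omega\Big(\frac{N\sqrt{kn'd'}}{\ell^6}\Big)=\Omega\Big(\frac{N\sqrt{\kappa M}}{\ell^{13}}\Big).
\]

\emph{Part (b).} Carry out the construction on only $d_0=\lfloor\min\{d,s\}/\ell^3\rfloor\ge\ell^{12}$ coordinates. Then $\kappa=d_0$, $M=d_0\min\{n,N\}$ and $d'\le R^2$. In \eqref{eq:hard}, replace $\vartheta(x_\star)$ by $\Delta/2-\tau\sum_jx_j$, where the sum runs over the coordinates of the registers. By \eqref{eq:room}, the quadratic terms of \eqref{eq:hard} minus $\tau\sum_jx_j$ are at least $-\tau^2d_0/2-\tau R\ge-\Delta/2$. So Lemma~\ref{lem:smooth} still holds.

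In Lemma~\ref{lem:stat}, absorb the new linear term into the subgradient of $\tau\|x\|_1$. On the registers this gives $p=\tau(\varsigma-\one)$, which satisfies \eqref{eq:p} with $\lambda=0$. Inequality \eqref{eq:py} was needed only to bound $\lambda$ and $\Xi$, and now $\Xi\le\beta\sqrt{d'}\|y\|=c_0\|y\|$ holds directly. The rest of that lemma and the simulation are unchanged. We obtain
\[
\mathcal Q(0)=\Omega\big(d_0N\sqrt{\min\{n,N\}}/\ell^{13}\big),
\]
which is the claimed bound.
\end{proof}

\end{document}
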